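# The cost of searching for a critical angle in a polyhedral cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical angles of a convex cone are formed by the stationary pairs of the problem that defines its maximal angle. We determine how hard it is to find one such pair, collinear pairs being excluded. The cone is pointed, solid, and given by rational generators or inequalities. The dimension $d$ is part of the input and the accuracy is written in binary. In this setting the problem is PLS-complete for odd $d$ and CLS-complete for even $d$. For odd $d$ it is PLS-hard even to approximate some element of the angular spectrum, with no pair required. The main tool is a construction of polytopes with polynomially many facets in which every double normal encodes a nearly stationary point of a prescribed piecewise polynomial function. We also obtain the complexity of finding an approximate double normal of a polytope given by inequalities.

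## 1. Introduction

Let $K\subset\mathbb R^d$, $d\ge2$, be a pointed and solid closed convex cone. We write $K^+$ for its dual cone and $S_d$ for the unit sphere of $\mathbb R^d$. If $u,v\in S_d$ form an angle $\theta\in\,]0,\pi[$, we set

$$u^*=\frac{u-(\cos\theta)v}{\sin\theta},\qquad v^*=\frac{v-(\cos\theta)u}{\sin\theta}.$$

Following Iusem and Seeger [12], $(u,v)$ is a *proper critical pair* of $K$ if $u,v\in K$ and $u^*,v^*\in K^+$. These are the first-order conditions for maximizing the angle between two vectors of $K$. The angles of the proper critical pairs make up the *angular spectrum* $\Omega(K)$, which is nonempty because it contains the maximal angle.

It is shown in [12] that the spectrum of an elliptic cone comes from an eigenvalue problem. For a polyhedral cone, the same paper reduces the search to an inspection of pairs of sets of generators, of which there are exponentially many. We ask whether at least one critical angle, no matter which, can be found quickly.

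**Definition 1.** *Non-collinear vectors $u,v\in S_d$ form an $\varepsilon$-critical pair of $K$ if $u,v$ are within distance $\varepsilon$ of $K$ and $u^*,v^*$ are within distance $\varepsilon$ of $K^+$. The input of the problem* CP *is a pointed solid polyhedral cone, given by rational generators or inequalities, and a rational $\varepsilon>0$ in binary. The output is a pair of rational vectors whose normalizations are $\varepsilon$-critical.*

Since a solution always exists, the relevant complexity classes are those of total search problems. The class PLS [13] captures the search for a local optimum of a discrete problem, and PPAD captures the search for a Brouwer fixed point. Their intersection is the class CLS [7], which captures gradient descent over a polytope. None of these classes is believed to be solvable in polynomial time, and CLS is strictly smaller than PLS in the black-box model (see [11]).

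**Theorem 1.** *With the dimension as part of the input, and for either description of the cone,*

*(a)* CP *restricted to odd dimensions is PLS-complete;*

*(b)* CP *restricted to even dimensions is CLS-complete.*

*In particular,* CP *is PLS-complete.*

**Theorem 2.** *For the same inputs in odd dimension, it is PLS-hard to compute a number within $\varepsilon$ of $\Omega(K)$.*

Critical angles have been computed by enumeration [10] and by local optimization [15]. The closest hardness result we know is that of Barbarino, Gillis and Sossa [3]: computing the *maximal* angle between two polyhedral cones is NP-hard. It concerns a global optimum and leaves open the cost of finding an arbitrary critical angle. Finding a Karush–Kuhn–Tucker point of a quadratic function on a box is CLS-complete [8], so one might expect CP to lie in CLS. The obstacle is the exclusion of collinear pairs. The remaining pairs have the homotopy type of a sphere of dimension $d-2$, and the parity of that sphere decides the matter.

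Hollender and Zampetakis [11] proved PLS-completeness of unconstrained stationarity for functions given by Turing machines. Their periodic landscape, in which a valley is steered by a local search process, inspired our Section 3. In CP, however, the objective is fixed and only a list of vectors can be chosen. Moreover, every critical pair of the resulting cone has to be hard to find, including those with intermediate angles. Most of our work goes into these two points.

Section 2 proves the upper bounds. Section 3 builds an explicit function whose stationary points and stationary values are hard to find. Section 4 transfers such functions to polytopes and then to cones. Section 5 treats double normals and comments on the scope of the results.

## 2. Critical pairs and local search

### 2.1. Preliminary results

Throughout, $O(\cdot)$ hides a factor at most $2^{\mathrm{poly}(\ell)}$, where $\ell$ is the length of the input. Parameters are chosen in a stated order, and the hidden factor does not depend on the parameters inside the symbol or on those chosen later. Hence every parameter taken "small enough" or "large enough" has polynomial length and is computable in polynomial time.

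We write $\Pi_Q$ and $N_Q$ for the projection onto a convex set $Q$ and its normal cone, and $t_+=\max\{t,0\}$. Projections onto rational polyhedra are computable in polynomial time, so solutions of CP can be checked in polynomial time.

**Proposition 1.** *The versions of* CP *with generators and with inequalities reduce to each other without change of dimension. The same holds for the problem in Theorem 2.*

*Proof.* Generators of $K$ are inequalities for $K^+$. The map $(u,v)\mapsto(u^*,v^*)$ is an involution that changes $\theta$ into $\pi-\theta$ [12, Section 2.2]. It preserves rationality of directions, and it exchanges the $\varepsilon$-critical pairs of $K$ and $K^+$. ∎

**Definition 2.** *Let $Q$ be a box. A point $(f,w)\in S_n\times Q$ is $\varepsilon$-stationary for a function $G$ if the component of $\nabla_fG$ orthogonal to $f$ has norm at most $\varepsilon$ and $\operatorname{dist}(-\nabla_wG,N_Q(w))\le\varepsilon$.*

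We use three known facts.

- **(F1)** Finding a cut that cannot be improved by moving one vertex, in a graph of maximum degree five with positive integer weights, is PLS-complete [6].
- **(F2)** Given a rational quadratic $q$ and $\varepsilon$ in binary, finding $y\in[-1,1]^m$ with $\operatorname{dist}(-\nabla q(y),N_{[-1,1]^m}(y))\le\varepsilon$ is CLS-complete [8].
- **(F3)** Finding an approximate zero of a tangent vector field on an even-dimensional sphere is in PPAD, for fields that are computable in polynomial time and $O(1)$-Lipschitz. The dimension may be part of the input [9, Theorem 4 of the arXiv version].

In (F3) it suffices to compute the field to any requested precision. Indeed, one can interpolate rounded values on a fine Kuhn triangulation of a neighborhood of the sphere and project onto the tangent space.

### 2.2. The role of parity

**Lemma 1.** *Let $Q\subset\mathbb R^{n+1}$ be a box. Suppose that $G$ and $\nabla G$ are $O(1)$-bounded, $O(1)$-Lipschitz, and computable to any precision in polynomial time for $\|f\|\le1$ and $w\in Q$. Then approximating an $\varepsilon$-stationary point of $G$ reduces to a PLS problem. If $n$ is odd, it also reduces to a PPAD problem.*

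*Proof.* Let $Y$ be the tangential part of $\nabla_fG$. A projected gradient step of small fixed step size, from $(f,w)$ to $(f^+,w^+)$, decreases $G$ by at least $(\|Y\|^2+\|w^+-w\|^2)/O(1)$. If this quantity is small, then $(f,w^+)$ is nearly stationary. Rounding the points and the values of $G$ to fine grids therefore gives a PLS problem.

Let $n$ be odd, so that $\mathbb R^{n+1}$ carries a rational skew-symmetric orthogonal matrix $J$. After an affine change of variables, $Q$ is a cube inside the ball of radius $1/4$ about the origin. Consider the $2n$-dimensional sphere of points $(w,\zeta)\in\mathbb R^{n+1}\times\mathbb R^n$ with $\|w\|^2+\|\zeta\|^2=1$. Put $f=\zeta/\|\zeta\|$ and $\bar w=\Pi_Qw$, evaluate $Y$ and $\nabla_wG$ at $(f,\bar w)$, and let $X=\Pi_Q(\bar w-\nabla_wG)-w$. The field

$$\Big(\|\zeta\|^2X+(\|w\|-\tfrac12)_+Jw,\ \ \|\zeta\|Y-\langle X,w\rangle\zeta\Big)$$

is tangent. It extends to an $O(1)$-Lipschitz field across $\zeta=0$, since every term involving $f$ carries a factor $\|\zeta\|$.

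Use (F3) to find a point where its norm is at most a small $\varepsilon'$. Suppose that $\|w\|\ge1/3$. Then $\langle X,w\rangle\le-\|w\|/12$, and multiplying the first component by $w$ gives $\|\zeta\|^2\le12\varepsilon'$. But then the term with $Jw$ makes the first component larger than $1/4$. Hence $\|w\|<1/3$, and $\|X\|,\|Y\|\le2\varepsilon'$. The point $(f,w+X)$ is $O(\varepsilon')$-stationary. ∎

**Proposition 2.** CP *is in PLS. Its restriction to even dimensions is in CLS.*

*Proof.* Let $K$ be given by inequalities and put $n=d-1$. Take a rational $c\in\operatorname{int}K^+$ and a rational affine bijection $A$ from $\mathbb R^n$ onto the hyperplane $\langle c,\cdot\rangle=1$. We can arrange that the polytope $B=A^{-1}(K)$ lies between the balls of radii $r$ and $R$ about the origin, with $R$ and $1/r$ of size $O(1)$. Let $C(a,b)$ be the cosine of the angle between $Aa$ and $Ab$. For

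$$f\in S_n,\qquad (x,t)\in[-2R,2R]^n\times[t_0,2R],\qquad a=x+tf,\quad b=x-tf,$$

define

$$G=C(a,b)+\tfrac M2\big(\operatorname{dist}^2(a,B)+\operatorname{dist}^2(b,B)\big).$$

We choose $t_0\le r/2$ small, then $M$ large, then $\varepsilon'$ small. By Lemma 1, it suffices to turn an $\varepsilon'$-stationary point of $G$ into an $\varepsilon$-critical pair.

At $t=0$ one has $C=1$, $\partial_tC=0$ and $\partial_t^2C\le-1/O(1)$. The last bound holds because the angle between $Ax$ and any direction in the hyperplane is bounded away from $0$ and $\pi$. Thus, for small $t$,

$$\nabla_xC=O(t^2),\qquad \partial_tC\le-t/O(1).\tag{1}$$

Put $n_a=M(a-\Pi_Ba)$ and $\alpha=\nabla_aC+n_a$, and define $n_b,\beta$ likewise. Stationarity in the direction from $(x,t)$ to $(0,t_0)$ gives

$$\langle\alpha,a-t_0f\rangle+\langle\beta,b+t_0f\rangle\le O(\varepsilon').\tag{2}$$

We have $\langle n_a,a-t_0f\rangle\ge r\|n_a\|/2$, and similarly for $b$. So (2) yields $\|n_a\|+\|n_b\|=O(1)$ independently of $M$. The points $a,b$ are therefore within $O(1/M)$ of $B$, and the only bound that can be active is $t=t_0$.

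If $t=t_0$, then $a-t_0f=b+t_0f=x$. Now (1) and (2) give $\|n_a\|+\|n_b\|=O(t_0^2+\varepsilon')$. It follows that $\partial_tG<-\varepsilon'$, contradicting stationarity.

Thus no bound is active. The derivatives in $x$, $t$ and $f$ show that $\alpha+\beta$ and $\alpha-\beta$ are $O(\varepsilon'/t_0)$. Let $u,v$ be the normalizations of $Aa,Ab$. For every $e\in B$,

$$\frac{\sin\theta}{\|Aa\|}\langle v^*,Ae\rangle=\langle\nabla_aC,e-a\rangle\ge\langle\alpha,e-a\rangle\ge-O(\varepsilon'/t_0).$$

Since $\sin\theta\ge t_0/O(1)$, we obtain $\operatorname{dist}(v^*,K^+)=O(\varepsilon'/t_0^2)$. The same argument applies to $u^*$. Rational approximations of $Aa$ and $Ab$ solve CP. ∎

## 3. A hard function over the circle

Call $g:\mathbb R^\nu\times\mathbb R^m\to\mathbb R$, with $\nu\in\{1,2\}$, *admissible* if it is $C^1$, satisfies $g(-z,-y)=g(z,y)$, and is a rational polynomial on each cell of a rational hyperplane arrangement. The degree and the number of hyperplanes are bounded by an absolute constant. Stationarity of $g$ always refers to $S_\nu\times[-1,1]^m$.

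### 3.1. The forest of improving moves

Take an instance of (F1) with $N$ vertices. On $[0,1]^N$ consider the multilinear function

$$V(x)=\gamma\Big(2^N\operatorname{cut}(x)+\sum_i2^{i-1}x_i\Big),$$

where $\operatorname{cut}$ is the multilinear extension of the cut weight and $\gamma>0$ is such that $V\le1/8$. Adjacent vertices of the cube have values differing by at least $\gamma$. A *local maximizer*, meaning a vertex with no better neighbor, is a locally maximal cut. By multilinearity,

$$|\partial_iV|\le\tfrac18,\qquad|\partial_i\partial_jV|\le\tfrac14,\qquad V(x)\ge\gamma\max_ix_i.$$

An edge of the cube is *selected* if its direction is the first improving coordinate at its endpoint of smaller value. For a vertex $s$, consider the edge through $s$ in direction $i$, and let $B_i(s)$ count the coordinates $j<i$ that are improving at its lower endpoint. This edge is selected exactly when $B_i(s)=0$.

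Since the graph has degree at most five, $B_i$ is a sum of functions of at most eleven coordinates. Its multilinear extension thus has bounded degree and does not involve $x_i$. It satisfies $0\le B_i\le N$ and $|\partial_jB_i|\le N$. Set

$$q_i=x_i(1-x_i),\qquad W_0=\sum_iq_iB_i+4N\sum_{i<j}q_iq_j,\qquad\alpha=\frac{\gamma}{24N^2},\qquad\eta=\alpha^4.$$

By *coordinates at $s$* we mean those obtained by reflections $x_i\mapsto1-x_i$ that send $s$ to the origin. In such coordinates, differentiation gives

$$\partial_jW_0\ge\tfrac12B_j+N\sum_{l\ne j}q_l\qquad\text{if }x_j\le\tfrac14.\tag{3}$$

**Lemma 2.** *Let $x\in[0,1]^N$ and $W_0(x)\le2\eta$. Either $\|x-s\|_\infty<\alpha$ for a local maximizer $s$, or there is a feasible direction $X$ at $x$ such that*

$$\langle\nabla V,X\rangle=1,\qquad\langle\nabla W_0,X\rangle\le0,\qquad\|X\|\le8/\gamma.$$

*Proof.* Suppose that the first alternative fails, and use coordinates at a vertex $s$ nearest to $x$. We choose an index $i$ and write $t=\sum_{l\ne i}x_l$.

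*Case A: some $x_i\ge\alpha$.* From $W_0\le2\eta$ we get $t\le2\alpha^3/N$ and $B_i(x)\le4\alpha^3$. Hence $B_i(s)<1$, so $B_i(s)=0$.

*Case B: all coordinates are below $\alpha$.* Let $i$ be the first improving coordinate at $s$. Then $B_i(s)=0$ and $t\le N\alpha$.

In both cases $B_i(x)\le Nt$, so $|\partial_iW_0|\le6Nt$. Also, one of the directions $\pm e_i$, call it $X_0$, is feasible and has $\langle\nabla V,X_0\rangle\ge\gamma/2$. If $t=0$, take $X_0$. Otherwise pick $j\ne i$ with $x_j>0$.

Suppose that we are in Case B and the edge through $s$ in direction $j$ is selected. Then $s$ is its upper endpoint, because $j\ne i$. Thus $\partial_jV\le-\gamma/2$, and by (3) we can take $-e_j$.

In the remaining situations (3) gives $\partial_jW_0\ge N\alpha/2$ in Case A and $\partial_jW_0\ge1/4$ in Case B. Either bound implies $\gamma\,\partial_jW_0\ge6Nt$, and we take $X_0-\gamma e_j$.

The chosen direction has norm at most $2$. Along it the derivative of $W_0$ is nonpositive and that of $V$ is at least $\gamma/4$. It remains to rescale. ∎

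### 3.2. Stationary points and stationary values

**Proposition 3.** *From an instance of (F1) one can compute an admissible $g$ with $\nu=2$ and a number $\varepsilon_0>0$ with the following property. If $(z,y)$ is $\varepsilon_0$-stationary, a locally maximal cut can be computed from an $\varepsilon_0$-approximation of $y$, and also from an $\varepsilon_0$-approximation of the number $g(z,y)$. All computations take polynomial time.*

*Proof.* Let $m=N+1$, $x_i=(1+y_i)/2$ for $i\le N$, and $r=(1+y_{N+1})/2$. Let $\chi(t)=(3t-t^3)/2$ on $[-1,1]$ and $\chi(t)=\operatorname{sign}t$ elsewhere. Define

$$W=W_0(x)+(z_2-V(x))^2,\qquad p=(z_1+z_2)_+^2,\qquad\beta=z_1\chi(z_2/\omega),$$

$$E(z,y)=Mpr(W-\eta),\qquad g=\beta+\sigma z_1\sum_{i\le N}y_i+E(z,y)+E(-z,-y).$$

This function is admissible. We choose $\omega\le\eta$ small, then $M\ge\max\{\eta^{-2},8/(\omega\eta)\}$, then $\sigma$ small, and finally $\varepsilon_0$ small.

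A prime denotes the counterclockwise derivative along the circle, so $z'=(-z_2,z_1)$. We have $\beta'=-|z_2|$ when $|z_2|\ge\omega$, and $|\beta'|\le2/\omega$ everywhere.

Let $(z,y)$ be $\varepsilon_0$-stationary. By evenness, assume $z_1+z_2\ge0$, so that $E(-z,-y)$ and its gradient vanish. Then

$$\beta'+E'=O(\sigma).\tag{4}$$

*Step 1: $r>0$ and $W\le2\eta$.* Suppose that $r=0$ or $p\le\sqrt{\varepsilon_0}$. Then $E'=O(M\varepsilon_0^{1/4})$, and (4) forces $|z_2|<\omega$. Hence $z_1,p\ge1/2$, and so $r=0$. Now $\partial g/\partial x_i=2\sigma z_1$ forces $x=0$. This gives $W<\eta/2$ and $\partial g/\partial r\le-M\eta/4$, which is impossible at $r=0$.

Therefore $r>0$ and $p>\sqrt{\varepsilon_0}$. Stationarity in $r$ gives

$$Mp(W-\eta)\le2\varepsilon_0,\tag{5}$$

whence $W\le2\eta$. In particular $|z_2-V(x)|\le2\alpha^2$, and

$$-\tfrac18\le z_2\le\tfrac14,\qquad z_1\ge0.9,\qquad\tfrac12\le p\le2,\qquad1\le p'\le2.$$

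*Step 2: if $|z_2|<\omega$, then $W\le\eta/2$ and $r=1$.* Here $V(x)\le3\alpha^2$, so all $x_j\le\alpha$. Thus $\partial_jV\ge0$, and $\partial_jW_0\ge0$ by (3). If $V(x)\ge z_2$, then $\partial g/\partial x_j\ge2\sigma z_1$ for all $j$, and $x=0$. If $V(x)<z_2$, then $x=O(\omega)$. In both cases $W=O(\omega)\le\eta/2$, and stationarity in $r$ forces $r=1$.

*Step 3: $x$ is within $\alpha$ of a local maximizer $s$.* Otherwise take $X$ from Lemma 2. Move $z$ counterclockwise at unit speed and $x$ with velocity $z_1X$. The derivative of $z_2-V(x)$ is zero, so that of $g$ is at most

$$\beta'+Mrp'(W-\eta)+O(\sigma).$$

If $|z_2|\ge\omega$, this is at most $-\omega+O(\sigma)$ by (5). If $|z_2|<\omega$, it is at most $2/\omega-M\eta/2+O(\sigma)$ by Step 2. Both bounds contradict stationarity.

The signs of $y_1,\dots,y_N$ therefore give a locally maximal cut. Replacing $y$ by $-y$ gives the same cut.

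*Step 4: the value determines $s$.* Since $s\ne0$, we have $V(s)\ge\gamma$. Moreover $|z_2-V(s)|\le\gamma/8$, so $z_2\ge\gamma/2$ and $\beta=z_1$. If $r<1$, stationarity in $r$ gives $|E|\le2\varepsilon_0$, and

$$g=\sqrt{1-z_2^2}+O(\sigma).\tag{6}$$

If $r=1$, then (4) and (5) give

$$2Mpz_1(z_2-V(x))=z_2+Mp'(\eta-W)+O(\sigma)\in[\gamma/4,\,3M\eta].$$

Hence $0<z_2-V(x)\le4\eta$. In coordinates at $s$ we have $\partial_jV\le-\gamma/2$ and $\partial_jW_0\ge0$, so $\partial g/\partial x_j\ge\gamma^2/8-2\sigma$. Thus $x=s$ and $W\le16\eta^2$, which yields

$$\Big|\frac{g}{M\eta}+p\Big|\le34\eta.\tag{7}$$

On the arc under consideration, $p$ is a function of $z_2$ with derivative at least $1$. Solving (6) and (7) for $z_2$ gives two candidates, one of which is within $\gamma/4$ of $V(s)$. Rounding it gives the integer $V(s)/\gamma$, whose last $N$ binary digits are the coordinates of $s$. We test both candidates for local maximality. ∎

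## 4. From functions to polytopes and cones

**Definition 3.** *Distinct points $x,x'$ of a polytope $P$ form an $\varepsilon$-double normal if the width of $P$ in the direction of $x-x'$ is at most $\|x-x'\|+\varepsilon$.*

For $\varepsilon=0$ this is a chord orthogonal to supporting hyperplanes at both ends. A convex body in $\mathbb R^n$ has at least $n$ such chords [14]. The next theorem controls all of them at once.

**Theorem 3.** *Let $g^1$ and $g^2$ be admissible functions on $\mathbb R^\nu\times\mathbb R^m$ and $\mathbb R^2\times\mathbb R^m$, and let $\varepsilon_0>0$. One can compute in polynomial time a number $\varepsilon_1>0$ and the inequalities of a full-dimensional polytope $P\subset\mathbb R^n$, with $n\equiv\nu\pmod 2$, having the following property. To every $\varepsilon_1$-double normal $(x,x')$ there correspond $j\in\{1,2\}$ and an $\varepsilon_0$-stationary point $(z,y)$ of $g^j$ such that, in polynomial time,*

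*(a) $j$ and an $\varepsilon_0$-approximation of $(z,y)$ can be computed from $x-x'$;*

*(b) $j$ and an $\varepsilon_0$-approximation of $g^j(z,y)$ can be computed from any $\varepsilon_1$-approximation of $\|x-x'\|$.*

The polytope resembles a product of discs with rapidly decreasing radii. The difference of scales confines each double normal to the vicinity of one disc, where the boundary is shaped by $g^1$ or $g^2$. Describing such a boundary with few inequalities requires auxiliary variables. We cannot append these as new coordinates, since that would create new double normals. Instead, we store them in the coordinates of discs of a very different size.

### 4.1. Preliminary results

The first lemma uses the folding idea of Ben-Tal and Nemirovski [4]. Related descriptions of the parabola appear in [1, 17]. What matters here is that the Lipschitz constant does not depend on the accuracy.

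For $t\in\mathbb R$ and $s=(s_0,\dots,s_L)$, put $U(t,s)=\Lambda(s)+4e(t,s)$, where

$$\Lambda(s)=\sum_{j=1}^L\big(2^{1-j}s_{j-1}-4^{-j}\big)+2^{1-L}s_L,$$

$$e(t,s)=\max\big\{0,\ t-s_0,\ -s_0,\ |s_{j-1}-2^{-j}|-s_j\ \ (1\le j\le L)\big\}.$$

**Lemma 3.** *The function $U$ is nondecreasing in $t$, is $10$-Lipschitz for the sup norm, and satisfies $U(t,s)\ge\min\{t_+,1\}^2$. For each $t\le1$ there is $s(t)\in[0,1]^{L+1}$ with $U(t,s(t))\le t_+^2+4^{-L}$.*

*Proof.* The first two claims follow from the formula. Define $s(t)$ by $s_0=t_+$ and $s_j=|s_{j-1}-2^{-j}|$. Then $e=0$, and telescoping gives $\Lambda=s_0^2-s_L^2+2^{1-L}s_L\le s_0^2+4^{-L}$.

For the lower bound, let $f_j(a)=a^2$ on $[0,2^{-j}]$, continued by its tangent line to the right. These functions are nondecreasing on $a\ge0$, and

$$f_{j-1}(a)=f_j(|a-2^{-j}|)+2^{1-j}a-4^{-j},\qquad f_L(a)\le2^{1-L}a.$$

Put $s'_j=s_j+(j+1)e$. Then $s'_0\ge t_+$ and $s'_j\ge|s'_{j-1}-2^{-j}|$. Hence $f_0(t_+)\le\Lambda(s')\le\Lambda(s)+4e$. ∎

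A convex function of $x$ has a *short description* if it is the optimal value of a linear program in auxiliary variables, with constraints jointly linear in $x$ and these variables, and with data computable in polynomial time. Sums, linear substitutions, restrictions to polyhedra and infimal convolutions preserve this property. So does taking the convex envelope of the minimum of several functions with bounded domains, by Balas' description of the convex hull of a union [2].

The next proof factors the remainder of a tangent line, an idea used by Scheiderer [16] for second-order cone representations.

**Lemma 4.** *Let $g$ be admissible and let $\tau>0$ be small enough. Put*

$$F(z,y)=1+\|z\|^2+\|y\|^2\pm\tau g(z,y).$$

*On $[-2,2]^{\nu+m}$ there is an even convex function $\tilde F$ with a short description such that $|\tilde F-F|\le\tau^4$.*

*Proof.* First consider $f(t)=t^2+at^k$ on $[-1,1]$, where $k\ge2$ is bounded and $|a|$ is below a suitable absolute constant. Let $b_0,\dots,b_{k-2}$ be the Bernstein basis of degree $k-2$ on $[-1,1]$. For $t_0\in[-1,1]$,

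$$f(t)-f(t_0)-f'(t_0)(t-t_0)=(t-t_0)^2\sum_lc_l\,b_l(t),\qquad0\le c_l\le2.\tag{8}$$

By Lemma 3, the polygon

$$Z=\{(t,c):\ |t|\le1,\ \ U(|t|,s)-4^{-L}\le c\le1\text{ for some }s\}$$

contains the points $(t,t^2)$ with $|t|\le1$, and $c\ge t^2-4^{-L}$ on $Z$. Let $\tilde f(t_0)$ be the minimum of $\mathcal L(f)$ over the linear functionals $\mathcal L$ on polynomials of degree at most $k$ such that

$$\mathcal L(1)=1,\quad\mathcal L(t)=t_0,\quad\big(\mathcal L(b_l),\mathcal L(tb_l),\mathcal L(t^2b_l)\big)\in\operatorname{cone}(\{1\}\times Z)\quad\text{for all }l.$$

Homogenizing the inequalities of $Z$ makes this a short description. Evaluation at $t_0$ is feasible, so $\tilde f\le f$. Every feasible functional satisfies $\mathcal L((t-t_0)^2b_l)\ge-4^{-L}\mathcal L(b_l)$, and the numbers $\mathcal L(b_l)$ are nonnegative with sum $1$. Thus (8) gives $\tilde f\ge f-2\cdot4^{-L}$.

Now write $x=(z,y)$. By polarization, each polynomial piece of $g$ is an affine function plus a sum of polynomially many terms $a_j\phi_j(x)^{k_j}$. Here $k_j\ge2$ is bounded and $\phi_j$ is a rational linear form with $|\phi_j|\le1$ on the box. Choose $\mu>0$ such that $\|x\|^2-\mu\sum_j\phi_j^2$ is positive definite, and write this form as a positive combination of squares of rational linear forms. Up to an affine function, the piece of $F$ equals this form plus

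$$\sum_j\mu\big(\phi_j^2\pm(\tau a_j/\mu)\phi_j^{k_j}\big).$$

For small $\tau$, the first part applies to every summand. With $L$ large, we get on each cell a function with a short description lying between $F-\tau^4$ and $F$.

Since $\nabla g$ is $O(1)$-Lipschitz, $F$ is convex on the box. The convex envelope of the functions just constructed therefore also lies between $F-\tau^4$ and $F$. Averaging its values at $x$ and $-x$ makes it even. ∎

For $c\in\{2,3\}$ define, on the whole space,

$$\psi(z,y)=\min_{(z',y')\in[-2,2]^{\nu+m}}\big\{\tilde F(z',y')+3\|z-z'\|_1+c\|y-y'\|_1\big\}.$$

This function is even, convex, nonnegative and $3$-Lipschitz for $\|\cdot\|_1$. It has a short description.

**Lemma 5.** *Let $\|z\|\le1$ and $(\zeta,\upsilon)\in\partial\psi(z,y)$. Then $\upsilon\in[-c,c]^m$, and there is $y'\in[-2,2]^m$ such that*

$$(\zeta,\upsilon)=\nabla F(z,y')+O(\tau^2),\qquad y-y'\in N_{[-c,c]^m}(\upsilon),$$

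$$\psi(z,y)=F(z,y')+\langle\upsilon,y-y'\rangle+O(\tau^4).$$

*If $c=3$ and $y\in[-1,1]^m$, then $y'=y$.*

*Proof.* Let $(z',y')$ attain the minimum. Then $(\zeta,\upsilon)$ is a subgradient of $\tilde F$ at $(z',y')$ and of the norm term at $(z-z',y-y')$. This gives the normal cone relation, the identity $c\|y-y'\|_1=\langle\upsilon,y-y'\rangle$, and the bound $3$ on all components of $(\zeta,\upsilon)$.

Suppose that a coordinate of $(z',y')$ has modulus at least $7/4$. Moving it by $1/8$ toward zero decreases $\tilde F$ by at least $27/64-O(\tau)>3/8$, contrary to the subgradient inequality. We may therefore apply that inequality with coordinate steps $\pm\tau^2$, and obtain $(\zeta,\upsilon)=\nabla F(z',y')+O(\tau^2)$.

If $z_i>z_i'$, then $\zeta_i=3$, whereas $\zeta_i\le2+O(\tau)$. The opposite inequality is excluded in the same way, so $z'=z$. The same reasoning proves the last assertion. ∎

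We also need a penalty form of $\psi$. Take the objective of its linear program, add $H$ times the largest constraint violation, and call the positive part of the result $\Gamma^0(z,y,t)$, where $t$ is the auxiliary vector. By linear programming duality and the usual bounds on basic solutions, there is $H$ of polynomial length such that $\Gamma^0\ge\psi$, with equality for some $t$ satisfying $\|t\|_\infty\le H(1+\|(z,y)\|_\infty)$. For $0<\rho<1$ set

$$\Gamma(z,\xi,t)=\rho^2\,\Gamma^0(z,\xi/\rho,2Ht/\rho).$$

This is a maximum of polynomially many affine functions. For $\|z\|_\infty\le1$,

$$\rho^2\psi(z,\xi/\rho)\le\Gamma(z,\xi,t)\le O(\rho)\,(1+\|\xi\|_\infty+\|t\|_\infty).\tag{9}$$

If also $\|\xi\|_\infty\le1$, the first inequality is an equality for some $t$ with $\|t\|_\infty\le1$.

### 4.2. The polytope

**Parameters.** Let $\ell$ be the input length in Theorem 3, padded if necessary, and let $\lambda=2^{-\ell}$. Choose $\tau$ small, then $\rho\le\min\{\tau^2,\lambda^{m+1}\}$ small, and set $\delta=\rho^8$. Take the least integers $L,R$ with $2\cdot4^{-L}\le\delta$ and $\lambda^R\le\delta$. From now on $U$ is formed with this $L$.

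**Blocks.** A point of $\mathbb R^n$ has $\kappa$ blocks, $x=(x_1,\dots,x_\kappa)$, with $x_1\in\mathbb R^\nu$ and the others in $\mathbb R^2$. The number $\kappa$ is a multiple of $4$, fixed below. The *normalized coordinates* of $x$ are those of the vectors $x_l/\lambda^l$.

Block $1$ is assigned $g^1$, and the other blocks are assigned $g^2$. We form $\psi_k$ and $\Gamma_k$ from the function assigned to block $k$. If $k\le\kappa/2$, we use the plus sign in $F$ and $c=3$. If $k>\kappa/2$, we use the minus sign and $c=2$.

The *window* of $k$ consists of the blocks $l$ with $|l-k|\le R$. Write the restriction of $x/\lambda^k$ to the window as

$$\xi=(\xi^-,z,\xi^+),$$

according to whether $l<k$, $l=k$ or $l>k$. We mark $m$ coordinates, denoted by $\xi^\flat$. They are the first $m$ coordinates of $\xi^+$ if $k\le\kappa/2$, and the last $m$ coordinates of $\xi^-$ otherwise.

Let $Q_k$ be the box of those $\xi^+$ whose marked coordinates, if any, lie in $[-\rho,\rho]$ and whose other coordinates vanish. The local model for block $k$ is the even convex function

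$$\Phi_k(\xi)=\|z\|^2+\operatorname{dist}_\infty(\xi^+,Q_k)+\rho^2\psi_k(z,\xi^\flat/\rho).$$

**Registers.** A *register* is an affine function of $x$ with values $(s^1,s^2,s^3,s^4,t^1,t^2)$. Here $s^i\in\mathbb R^{L+1}$, and each $t^i$ is long enough to be the last argument of every $\Gamma_k$. The default content is $s^i=s(0)$, $t^i=0$.

Each entry of a register has its own set of $500^2$ blocks. The entry equals its default value plus $500$ times the average of the first normalized coordinates of these blocks. Thus normalized coordinates of size at most $1/500$ can change an entry by any amount in $[-1,1]$. A single normalized coordinate of size $1$ changes it by only $1/500$.

There are two registers. The blocks $k\le\kappa/2$ read one stored in the last quarter of the blocks, and the blocks $k>\kappa/2$ read one stored in the first quarter. We choose $\kappa>4R$ just large enough for this storage. No window meets the storage of its own register. Since $\kappa$ is polynomial in $\ell$, padding ensures $\kappa^{10}\lambda\le1$. In particular, powers of $\kappa$ can be absorbed in $O(\cdot)$.

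**Inequalities.** For every block $k$, every $i\in\{1,2\}$ and every sign $\varsigma$, impose

$$U(|z_i|-\tfrac12,s^i)+U(|z_{3-i}|,s^{i+2})+\varsigma z_i-\tfrac14+\operatorname{dist}_\infty(\xi^+,Q_k)+\Gamma_k(\varsigma z,\varsigma\xi^\flat,t^i)\le1.\tag{10}$$

For a one-dimensional block we put $z_2=0$. The left side is an affine function plus four maxima of polynomially many affine functions. So (10) expands into polynomially many linear inequalities, and these define $P$.

The reason for the first four terms is that

$$(|z_i|-\tfrac12)_+^2+z_{3-i}^2+|z_i|-\tfrac14\le\|z\|^2,\quad\text{with equality if }|z_i|\ge\tfrac12.\tag{11}$$

**Lemma 6.** *(a) If $x\in P$, then $\Phi_k(\xi)\le1$ for every $k$.*

*(b) Let $T_k=\{\xi:\ \|\xi^-\|_\infty\le1,\ \xi^+\in Q_k,\ \Phi_k(\xi)\le1-\delta\}$, with its elements extended by zero outside the window. Then $2\lambda^kT_k\subset P-P$.*

*Proof.* Whenever all normalized coordinates lie in $[-1,1]$, (9) bounds the last two terms of (10) by

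$$\lambda+O(\rho\lambda^{-m})\le\tfrac1{16}.\tag{12}$$

(a) These two terms are always nonnegative. Taking $\varsigma=\operatorname{sign}z_i$ and using Lemma 3, we get $|z_i|\le1$ in every block. If some $|z_i|\ge1/2$, then (9), (10) and (11) give $\Phi_k\le1$. Otherwise (9) and (12) give $\Phi_k\le1/2+1/16$.

(b) Let $\xi\in T_k$, and let $\varsigma_i$ be a sign with $\varsigma_iz_i=|z_i|$. Choose $w\in\mathbb R^n$, supported on the storage of the register read by $k$, so that this register contains

$$s^i=s(|z_i|-\tfrac12),\qquad s^{i+2}=s(|z_{3-i}|),$$

together with vectors $t^i$ giving equality in (9) at $\varsigma_i(z,\xi^\flat)$. The normalized coordinates of $w$ can be taken of size at most $1/500$. It suffices to show that both points $w\pm\lambda^k\xi$ lie in $P$. Note that

$$U(|z_i|-\tfrac12,s^i)+U(|z_{3-i}|,s^{i+2})-\tfrac14\le\tfrac34+\delta.\tag{13}$$

Consider block $k$ at $w+\lambda^k\xi$. For $\varsigma=\varsigma_i$, the left side of (10) is at most $\Phi_k(\xi)+\delta\le1$. For $\varsigma=-\varsigma_i$, it is less than $1$ by (12) and (13). At $w-\lambda^k\xi$ the two signs exchange roles.

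Now consider a block $l\ne k$. Its normalized coordinates have size at most $1/500$. Outside block $k$, the normalized coordinates of $\lambda^k\xi$ have size at most $\lambda$. So the register read by $l$ differs by at most $1/500+500\lambda\le1/250$ from either the content just chosen or the default content. For both contents, (13) and Lemma 3 give

$$U(-\tfrac12,s^i)+U(0,s^{i+2})-\tfrac14\le\tfrac34+\delta.$$

By the Lipschitz bound in Lemma 3, the left side of (10) for block $l$ is at most $3/4+\delta+21/250+1/16<1$. ∎

By (a), $\|x_l\|\le\lambda^l$ on $P$. By (b), $P-P$ contains the ball of radius $\lambda^l$ in the coordinate space of each block $l$. Thus $P$ is a full-dimensional polytope.

### 4.3. Proof of Theorem 3

Set $\varepsilon_1=\delta\lambda^\kappa$. Let $(x,x')$ be an $\varepsilon_1$-double normal and put $h=x-x'$, so that

$$\langle h',h\rangle\le\|h\|^2+\varepsilon_1\|h\|\qquad\text{for all }h'\in P-P.\tag{14}$$

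*Step 1: one block dominates.* Choose $k$ with $\|h_k\|$ largest. Testing (14) on the balls just mentioned gives $\lambda^l\|h_l\|\le\|h\|^2+\varepsilon_1\|h\|$ for all $l$. The case $l=k$ shows that $\|h\|\ge\lambda^k/\sqrt\kappa-\varepsilon_1\ge\varepsilon_1$. Hence

$$\lambda^l\|h_l\|\le2\kappa\|h_k\|^2,\qquad\|h_l\|\le2\lambda^l.$$

It follows that block $k$ of $h/(2\lambda^k)$ has norm at least $1/(4\kappa)$, and block $l$ has norm at most $4\kappa\lambda^{|l-k|}$.

Let $\bar\xi$ be the part of $h/(2\lambda^k)$ in the window of $k$. The remaining part is $O(\delta)$. Since $\Phi_k$ is even and convex, Lemma 6 and (14) give

$$\Phi_k(\bar\xi)\le1,\qquad\langle\bar\xi,\xi-\bar\xi\rangle\le O(\delta)\quad\text{for all }\xi\in T_k.\tag{15}$$

*Step 2: $\bar\xi$ is within $O(\delta)$ of $T_k$.* Put $e=\operatorname{dist}_\infty(\bar\xi^+,Q_k)\le\lambda$, and obtain $\xi'$ from $\bar\xi$ by projecting $\bar\xi^+$ onto $Q_k$. Then

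$$\Phi_k(\xi')\le1-e+3m\rho e\le1-e/2.$$

Suppose that $e\ge4\delta$. Multiplying the $z$-part of $\xi'$ by $1+e/12$ raises $\Phi_k$ by at most $e/4$, and so produces a point $\xi\in T_k$. For this point,

$$\langle\bar\xi,\xi-\bar\xi\rangle\ge\frac e{192\kappa^2}-2\kappa\lambda e\ge\frac e{400\kappa^2}.$$

Thus $e=O(\delta)$ in every case. Since $\Phi_k(0)\le1/2$, the point $(1-2\delta)\xi'$ lies in $T_k$, which proves the claim.

*Step 3: a multiplier rule.* Let $\hat\xi$ be the projection of $2\bar\xi$ onto $T_k$. By Step 2 and (15),

$$\|\bar\xi-\hat\xi\|^2=\langle2\bar\xi-\hat\xi,\bar\xi-\hat\xi\rangle+\langle\bar\xi,\hat\xi-\bar\xi\rangle\le O(\delta).$$

Therefore $\hat\xi=\bar\xi+O(\rho^4)$, and $T_k$ has at $\hat\xi$ the normal vector $2\bar\xi-\hat\xi=\hat\xi+O(\rho^4)$. The bound on $\xi^-$ is inactive by Step 1.

Write $\hat z$ for block $k$ of $\hat\xi$, and $\hat\xi^\flat=\rho\hat y$. The set $T_k$ is a box cut by the convex constraint $\|z\|^2+\rho^2\psi_k\le1-\delta$, which is strict at the origin. Hence there are $\mu\ge0$ and $(\zeta,\upsilon)\in\partial\psi_k(\hat z,\hat y)$ such that

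$$\hat z=\mu(2\hat z+\rho^2\zeta)+O(\rho^4),\qquad\hat y=\mu\upsilon+b+O(\rho^3).\tag{16}$$

Here $b\in N_{[-1,1]^m}(\hat y)$ if $k\le\kappa/2$, and $b=0$ otherwise. The same rule shows that the unmarked coordinates of $\hat\xi^-$ are $O(\rho^4)$.

Since $\|\hat z\|\ge1/(5\kappa)$, (16) gives $\mu=1/2+O(\rho^2)$. So $\hat y=O(1)$ and the constraint is active:

$$\|\hat z\|^2+\rho^2\psi_k(\hat z,\hat y)=1-\delta.\tag{17}$$

In particular, $z=\hat z/\|\hat z\|$ equals $\hat z+O(\rho^2)$.

*Step 4: stationarity.* Let $g$ be the function assigned to block $k$, and take $y'$ from Lemma 5 at $(\hat z,\hat y)$. By (16), the component of $\zeta$ orthogonal to $z$ is $O(\rho^2)$. Since

$$\zeta=2\hat z\pm\tau\nabla_zg(\hat z,y')+O(\tau^2),$$

the tangential part of $\nabla_zg(\hat z,y')$ is $O(\tau)$.

If $k\le\kappa/2$, then $y'=\hat y$, and we set $y=\hat y$. Substituting $\upsilon=2y+\tau\nabla_yg+O(\tau^2)$ in (16) gives

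$$-\tfrac\tau2\nabla_yg(\hat z,y)=b+O(\tau^2).$$

If $k>\kappa/2$, set $y=\upsilon/2\in[-1,1]^m$. Then $\hat y=y+O(\rho^2)$ and $y=y'-\frac\tau2\nabla_yg+O(\tau^2)$. Consequently

$$-\tfrac\tau2\nabla_yg(\hat z,y')=\hat y-y'+O(\tau^2),\qquad\hat y-y'\in N_{[-1,1]^m}(y).$$

In both cases $y'=y+O(\tau)$, so $(z,y)$ is $O(\tau)$-stationary for $g$.

*Step 5: decoding.* Lemma 5 and a first-order expansion of $F$ give

$$\psi_k(\hat z,\hat y)=F(\hat z,\hat y)+O(\tau^2)=2+\|\hat y\|^2\pm\tau g(z,y)+O(\tau^2).$$

We also have $\|h\|^2/(4\lambda^{2k})=\|\hat z\|^2+\rho^2\|\hat y\|^2+O(\rho^4)$. Together with (17), this yields

$$\frac{\|h\|^2}{4\lambda^{2k}}=1-2\rho^2\mp\rho^2\tau\big(g(z,y)+O(\tau)\big).\tag{18}$$

An $\varepsilon_1$-approximation of $\|h\|$ therefore determines $k$, hence $j$ and the sign in (18). It then gives $g(z,y)$ within $O(\tau)$. Finally, $z$ is read from block $k$ of $h/(2\lambda^k)$ and $y$ from the marked coordinates of $h/(2\lambda^k\rho)$, both within $O(\tau)$. Taking $\tau$ small relative to $\varepsilon_0$ completes the proof. ∎

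### 4.4. Passing to cones

**Proposition 4.** *Let $P\subset\mathbb R^n$ be a full-dimensional polytope given by rational inequalities, and let $\varepsilon_1>0$. For $\sigma>0$ small enough, the pointed solid cone*

$$K=\{(t\sigma x,t):\ x\in P,\ t\ge0\}\subset\mathbb R^{n+1}$$

*has the following property. Every $\sigma^2$-critical pair, with angle $\theta$, yields an $\varepsilon_1$-double normal $(x,x')$ of $P$ such that $\theta/\sigma=\|x-x'\|+O(\sigma)$. For rational directions it is computable in polynomial time.*

*Proof.* Projecting approximations of $u,v$ onto $K$, we find $x,x'\in P$ with

$$u=(\sigma x,1)+O(\sigma^2),\qquad v=(\sigma x',1)+O(\sigma^2).$$

This gives the estimate for $\theta$. Since $u^*\perp v$ and $\|u^*+v^*\|=2\sin(\theta/2)$, there is $f\in S_n$ such that

$$u^*=(f,0)+O(\sigma),\qquad v^*=-(f,0)+O(\sigma).$$

For $x''\in P$, criticality gives $\langle u^*,(\sigma x'',1)-v\rangle\ge-O(\sigma^2)$, that is, $\langle f,x''-x'\rangle\ge-O(\sigma)$. Likewise $\langle f,x-x''\rangle\ge-O(\sigma)$. Thus the width of $P$ in direction $f$ is at most $\langle f,x-x'\rangle+O(\sigma)$. In particular, $\|x-x'\|\ge1/O(1)$.

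The identity $u-v=\tan(\theta/2)(u^*-v^*)$ now shows that $(x-x')/\|x-x'\|=f+O(\sigma)$. The width is an $O(1)$-Lipschitz function of the direction, so $(x,x')$ is an $O(\sigma)$-double normal. ∎

*Proof of Theorem 1.* Membership was proved in Proposition 2. By Proposition 1, it suffices to prove hardness for cones given by inequalities.

For (a), take an instance of (F1) and let $g^1=g^2$ be the function from Proposition 3. Theorem 3 gives a polytope of even dimension, and Proposition 4 gives a cone of odd dimension. Every $\sigma^2$-critical pair of this cone yields a locally maximal cut.

For (b), take an instance $q(y)=\langle y,Ay\rangle+\langle c,y\rangle$ of (F2). Since it belongs to PLS, it reduces to an instance of (F1). Let $g^2$ be the function supplied for that instance by Proposition 3, and put

$$g^1(z,y)=\langle y,Ay\rangle+z\langle c,y\rangle,\qquad\nu=1.$$

Add dummy variables so that both functions have the same $m$, and take $\varepsilon_0$ small enough for both instances. Now the cone has even dimension.

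If a critical pair decodes to $j=2$, it solves the cut instance and hence the original one. If it decodes to $j=1$, we obtain an $\varepsilon_0$-approximation of $zy$, which solves (F2) with tolerance $\varepsilon_0$. Moving to the nearest bound each coordinate within $\varepsilon_0$ of $\pm1$ gives a solution with tolerance $O(\varepsilon_0)$. ∎

*Proof of Theorem 2.* Use the cone from part (a), with $\varepsilon=\sigma^2$. Suppose that $\tilde\theta$ is within $\varepsilon$ of a proper critical angle. By Proposition 4, $\tilde\theta/\sigma$ is an $\varepsilon_1$-approximation of the length of an $\varepsilon_1$-double normal. Theorem 3(b) turns it into an approximate stationary value of $g$, and Proposition 3 turns this value into a locally maximal cut. ∎

## 5. By way of application

A double normal of a polytope given by its vertices is easy to find, since two farthest vertices form one. For polytopes given by inequalities the situation is different.

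**Corollary 1.** *Consider the problem of finding an $\varepsilon$-double normal of a full-dimensional polytope in $\mathbb R^n$ given by rational inequalities, with $n$ part of the input and $\varepsilon$ in binary. It is PLS-complete for even $n$ and CLS-complete for odd $n$.*

*Proof.* Proposition 4 reduces the problem to CP in dimension $n+1$, which gives membership. The hardness reductions in the proof of Theorem 1 pass through this problem. ∎

Our results also limit what numerical methods for critical angles can guarantee. Unless every PLS problem is solvable in polynomial time, no method approximates some element of $\Omega(K)$, for all pointed solid polyhedral cones, in time polynomial in the size of the data and $\log(1/\varepsilon)$. This holds even if the method may choose any part of the spectrum.

*Remark 1.* Both the dimension and $\log(1/\varepsilon)$ grow with the instance in our reductions. We claim no hardness in fixed dimension or for inverse polynomial accuracy. The constructed cones are not required to be simplicial, and we leave the simplicial case open.

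*Remark 2.* The hard cones given by inequalities are very narrow, hence acute, and their duals are close to half-spaces. This is consistent with the fact that an acute cone given by generators attains its maximal angle at two of them (see [3, Corollary 3]). Complexity questions for stationary points of this kind were first organized in the class CLS by Daskalakis and Papadimitriou [5]. Theorem 1(a) shows that the search for a proper critical pair lies outside that class unless CLS = PLS.
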